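# The Conditional Quantile Comparator Without Density Assumptions: Sharp Finite Sample Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional quantile comparator (CQC) sends an untreated response to the treated response of the same conditional rank. Existing bounds on its estimation error divide by a lower bound on the treated response density. The bound of Givens et al. (2024) also needs both conditional distribution functions to be smooth in the covariates. We remove both requirements. We assume overlap, a bounded continuous response, and a CQC that is $\gamma$-Hölder in $d$ covariates, for any $\gamma>0$. We give a doubly robust estimator which adapts to $\gamma$, and for which the proportion of individuals with error above $t$ is at most of order
$$t^{-1}\big\{(nt^{d/\gamma})^{-1/2}+\varepsilon_\pi\varepsilon_F\big\},$$
where $\varepsilon_\pi,\varepsilon_F$ are the nuisance errors. We prove a matching lower bound at every $t$ below a fixed constant. With accurate nuisance estimates, the $L^p$ risk therefore has the regression rate $n^{-\gamma/(2\gamma+d)}$ when $p<1+d/(2\gamma)$, and the slower rate $n^{-1/(2p)}$ above this threshold. We obtain the corresponding sharp result when the nuisance functions and the CQC have Hölder exponents at most one. Finally, we show that under the original density assumption, smoothness of the CQC cannot improve the rate at a worst-case fixed covariate value.

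## 1 Introduction

The effect of a treatment can vary with an individual's covariates, and also with where that individual lies in the response distribution. The conditional average treatment effect (CATE) captures only the first kind of variation. Givens et al. (2024) proposed the CQC to capture both. Its appeal is that it can be simple when the response distributions are not. A treatment which halves every response has CQC $g^*(y|x)=y/2$, however irregular the untreated distribution is.

The main theorem of Givens et al. (2024) is a doubly robust error bound at a fixed point $(y,x)$. It has two restrictions. First, its rate is set by the smoothness of a difference $h^*$ of conditional cumulative distribution functions (CCDFs), and not by that of $g^*$. Those authors leave a bound in terms of $g^*$ as an open problem. Second, the bound is divided by a lower bound $\eta$ on the treated density. It therefore deteriorates in the tails and between the modes of a multimodal response.

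Givens et al. (2026) address the first restriction for linearly parameterised CQCs by bounding a convex surrogate loss. Their conversion of this loss into an error bound for $g^*$ uses a density bounded below at every $(y,x)$. The estimator of Kallus and Oprescu (2023) for conditional quantile treatment effects also involves the reciprocal of the density.

For the CATE no response density arises. Pointwise minimax rates were established by Kennedy et al. (2024) and Hou and Li (2026), and global rates by Liu and Neykov (2026). Without covariates, density-free results include the bands of Doksum and Sievers (1976), the stability bounds of Balakrishnan and Manole (2025), and the worst-case $W_p$ rate $n^{-1/(2p)}$ for empirical measures on an interval (Bobkov and Ledoux, 2019). A single conditional law can be estimated in $W_1$ without a density lower bound, provided that it varies smoothly with the covariates (Schmidt-Hieber and Zamolodtchikov, 2024; Park et al., 2026). To our knowledge, no density-free rates are known when treatment is confounded and only the map between the two laws is smooth.

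In this paper we:

- Prove a local doubly robust bound with no density assumption. It recovers the earlier pointwise guarantee for all $y$ at once and without its logarithmic loss (Theorem 3, Corollary 4).
- Bound the whole distribution of the error in terms of the smoothness of $g^*$, adaptively and for any covariate distribution. This is our main result (Theorem 5).
- Show that this bound is minimax optimal, and find the minimax rate when the nuisance functions are Hölder (Theorem 6, Corollary 7).
- Show that, under the original density assumption, the open problem has a negative answer at a fixed covariate value (Proposition 1).

All proofs are in Appendix A.

## 2 Set-up

We observe IID copies $Z_1,\dots,Z_n$ of $Z=(Y,X,A)$, with response $Y\in[0,1]$, covariates $X\in\mathcal X=[0,1]^d$ of law $P_X$, and treatment $A\in\{0,1\}$. Write
$$\pi(x)=\mathbb P(A=1|X=x),\qquad F_a(y|x)=\mathbb P(Y\le y|X=x,A=a),$$
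$$h^*(y_0,y_1|x)=F_1(y_1|x)-F_0(y_0|x).$$
Each $F_a(\cdot|x)$ is assumed continuous on $\mathbb R$. It need not have a density.

A *CQC* is a measurable $g^*:[0,1]\times\mathcal X\to[0,1]$, nondecreasing in $y$, with $h^*(y,g^*(y|x)|x)=0$. If $F_1$ has flat parts there may be several versions, and our assumptions need only hold for one.

We assess an estimate $G$ on a new individual $(X,Y_0)$, with $X\sim P_X$ and $Y_0|X\sim F_0(\cdot|X)$, through
$$\operatorname{err}(G)=|G(Y_0|X)-g^*(Y_0|X)|.$$
Almost surely this does not depend on the version, since $F_0(Y_0|X)$ is uniform given $X$ and $F_1(\cdot|x)$ is flat at only countably many levels. We write $\mathbb P_*,\mathbb E_*$ for integration over the new individual alone, and $\mathbb P,\mathbb E$ when the data are integrated too.

A function is *$(\gamma,L)$-Hölder* if each of its partial derivatives $f$ of order $j=\lceil\gamma\rceil-1$ satisfies $|f(x)-f(x')|\le L\|x-x'\|^{\gamma-j}$. We write $\|f\|_B=\sup_B|f|$ and $u_\pm=\max(\pm u,0)$.

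Constants $c,C>0$ may change from line to line. They depend only on $d$ and the fixed parameters $\ell,\xi,\gamma,L,\alpha,\beta,M,p$ that occur in the statement concerned.

### 2.1 Introducing the rank error

Smoothness of $g^*$ controls errors on the response scale, while sampling noise acts on the probability scale. Density bounds are normally used to pass between the two. We keep them separate.

**Definition (Rank error).** For a *slack* $b\ge0$ and a finite measure $\mu$ on $\mathcal X$, let
$$\operatorname{gap}_b(y,z|x)=h^*(y,z-b|x)_++h^*(y,z+b|x)_-,$$
$$R_b(G;\mu)=\sup_{y\in[0,1]}\int\operatorname{gap}_b\big(y,G(y|x)\,|\,x\big)\,d\mu(x).$$

The gap is the mismatch in rank that remains once $z$ is allowed to move by $b$.

### 2.2 Exploring the density assumption

**Example (Two clusters).** Suppose the response has two modes, separated by a valley of total probability $\nu$. Moving probability $J\le\nu$ from one mode to the other changes the CQC in the valley by about $J/\nu$. An undetectable transfer $J$ can thus cause error $t$ for a proportion $J/t$ of individuals. Theorem 6 shows that this is the worst case.

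Givens et al. (2024) assume that $h^*(y_0,y_1|\cdot)$ is Hölder for all $y_0,y_1$. Taking $y_0=0$ or $y_1=0$ shows that both CCDFs are then equally smooth. Their density bound is imposed at the target $x$ only. (Their Assumption 2(a) is printed for the CCDF, but their proof uses it for the density.) Under these conditions a smooth CQC does not help at that $x$.

**Proposition 1.** Fix $x\in\mathcal X$, $\beta\in(0,1]$ and $\gamma,L>0$. For every $n$ and every estimator $\hat g$ there is a law such that:

- $X$ is uniform and $\pi\equiv1/2$;
- every $h^*(y_0,y_1|\cdot)$ is $(\beta,L)$-Hölder and every $g^*(y|\cdot)$ is $(\gamma,L)$-Hölder;
- $F_1(\cdot|x)$ has density at least $1/4$ on $[0,1]$;

and
$$\mathbb P\Big(|\hat g(\tfrac12|x)-g^*(\tfrac12|x)|\ge c\,n^{-\beta/(2\beta+d)}\Big)\ge\tfrac14 .$$

A bound driven by $\gamma$ must therefore assume more, or allow exceptional individuals. We will find how many exceptions are necessary.

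## 3 Estimation procedure

Our procedure has two stages:

- On a cube of covariate values, find a candidate CQC that passes a family of one-sided doubly robust tests with slack $b$ (Algorithm 1).
- Select the cube size for each slack from the data, and combine the fits across slacks (Algorithm 2).

### 3.1 Estimating the CQC on a cube

Fix a degree $\ell\ge0$. Let $\mathcal P$ be the polynomials on $\mathbb R^d$ of degree at most $\ell$, and let $\mathcal S=\{\{\theta\ge0\}:\theta\in\mathcal P\}$. For a cube $B\subseteq\mathcal X$, let $\Pi_B$ be the projection onto $\mathcal P$ in $L^2(B,dx)$. Its kernel on the unit cube is bounded, so there is $\Lambda=\Lambda(d,\ell)\ge1$ with
$$\|\Pi_Bf\|_B\le\frac{\Lambda}{|B|}\int_B|f|\,dx. \tag{1}$$
For $\ell=0$ we take $\Lambda=1$.

**Definition (Candidates).** The class $\mathcal G_B$ consists of the functions $G$ of the following form. There are knots $0=y^{(0)}<\dots<y^{(m)}=1$ and $\theta_1,\dots,\theta_m\in\mathcal P$ with $G(y|\cdot)=\theta_j$ for $y\in(y^{(j-1)},y^{(j)}]$ and $G(0|\cdot)=\theta_1$. Moreover,
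$$\sum_{j=1}^{m+1}\|\theta_j-\theta_{j-1}\|_B\le2\Lambda,\qquad\text{where }\theta_0\equiv0,\ \theta_{m+1}\equiv1. \tag{2}$$
Knots and coefficients are rational, so the class is countable.

Let $\hat\pi$ and $\hat F$ be estimates of $\pi$ and $F_0$ from a separate sample, which we treat as fixed. No estimate of $F_1$ is needed. For $y\in[0,1]$ and $\theta\in\mathcal P$ define
$$\psi_{y,\theta}(Z)=\{A-\hat\pi(X)\}\Big[A\,\mathbf 1\{Y\le\theta(X)\}+(1-A)\mathbf 1\{Y\le y\}-\hat F(y|X)\Big].$$
This is a G-estimation score in the sense of Robins et al. (1992). Up to a weight, it is the pseudo-outcome of Givens et al. (2024) with both CCDF estimates replaced by $\hat F(y|X)$.

Given weights $w_j\ge0$ that vanish when $X_j\notin B$, set
$$\Psi(y,\theta,S)=\sum_{j=1}^n w_j\mathbf 1_S(X_j)\psi_{y,\theta}(Z_j),$$
$$D_b(G)=\sup_{y\in[0,1],\,S\in\mathcal S}\max\Big\{\Psi\big(y,G(y|\cdot)-b,S\big),\ -\Psi\big(y,G(y|\cdot)+b,S\big)\Big\}.$$
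The discrepancy $D_b(G)$ measures the evidence that $G$ is too high or too low by more than $b$ on some set. Testing on the sets where one candidate exceeds another follows Yatracos (1985).

**Algorithm 1 (Local estimator).**

*Input:* a cube $B$, a slack $b$, and linear smoother weights $w_j\ge0$. The weights depend only on $X_1,\dots,X_n$, sum to one, and vanish when $X_j\notin B$.

1. Form $D_b$ from $\hat\pi$, $\hat F$ and $w$.
2. Return $\hat g_w\in\mathcal G_B$ with $D_b(\hat g_w)\le\inf_{\mathcal G_B}D_b+\|w\|$, where $\|w\|$ is the Euclidean norm.

### 3.2 Finite sample bound of the local estimator

**Assumption 1.** For some $\xi\in(0,1/2)$, both $\pi$ and $\hat\pi$ take values in $[\xi,1-\xi]$. The estimate $\hat F$ takes values in $[0,1]$ and is nondecreasing in $y$.

**Assumption 2.** For some $\gamma\in(0,\ell+1]$ and $L>0$, every $g^*(y|\cdot)$ is $(\gamma,L)$-Hölder.

Assumption 2 requires no smoothness in $y$. The next inequality takes the place of dividing by a density.

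**Proposition 2.** For any $G\in\mathcal G_B$, $b\ge0$ and finite measure $\mu$ on $B$,
$$\iint\big(|G(y|x)-g^*(y|x)|-b\big)_+\,dF_0(y|x)\,d\mu(x)\le4\Lambda\,R_b(G;\mu).$$

Let $\mu_w=\sum_jw_j\delta_{X_j}$, let $\|\cdot\|_w$ be the $L^2(\mu_w)$ norm, and put
$$\varepsilon_w=\|w\|\sqrt{\log(2/\delta)}+\|\hat\pi-\pi\|_w\,\sup_y\|\hat F(y|\cdot)-F_0(y|\cdot)\|_w .$$

**Theorem 3.** Suppose Assumption 1 holds and $\delta\in(0,1)$. With probability at least $1-\delta$,
$$R_{3b}(\hat g_w;\mu_w)\le C\Big\{\inf_{G\in\mathcal G_B}R_b(G;\mu_w)+\varepsilon_w\Big\}.$$
Under Assumption 2 the infimum is zero if $B$ has side $r$ and $b\ge C_1Lr^\gamma$, where $C_1=C_1(d,\ell)$.

**Corollary 4.** Fix $x\in B$. The following hold on the event of Theorem 3.

**(a)** Take $\ell=0$ and $b=0$. Suppose every $h^*(y_0,y_1|\cdot)$ is $(\beta,L)$-Hölder with $\beta\le1$. Let $\varepsilon'=C\{\varepsilon_w+L\sum_jw_j\|X_j-x\|^\beta\}$. Then
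$$\sup_y|h^*(y,\hat g_w(y|x)|x)|\le\varepsilon',\qquad\int|\hat g_w(y|x)-g^*(y|x)|\,dF_0(y|x)\le4\varepsilon'.$$
If $\varepsilon'<\eta s$, then $|\hat g_w(y|x)-g^*(y|x)|\le\varepsilon'/\eta$ at every $y$ for which $F_1(\cdot|x)$ has density at least $\eta$ within distance $s$ of $g^*(y|x)$.

**(b)** Suppose Assumption 2 holds and $b\ge C_1Lr^\gamma$. Suppose $\mu_w(|\theta|\ge|\theta(x)|/2)\ge c_1>0$ for all $\theta\in\mathcal P$, which holds with $c_1=1$ when $\ell=0$. If $C\varepsilon_w<c_1\eta s$, then
$$|\hat g_w(y|x)-g^*(y|x)|\le9b+\frac{2C\varepsilon_w}{c_1\eta}$$
at every $y$ for which the density condition in (a) holds at all covariate values in $B$.

Part (a) is the setting of the main theorem of Givens et al. (2024), with the oracle bias replaced by its Hölder bound. It has no maximum-weight term and no union bound over $n$ evaluation points. It covers all $y$ together, which is why $\varepsilon_w$ contains a supremum over $y$. Its integrated bound needs no density, whereas the earlier integrated bound needs a density lower bound on the whole response space.

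### 3.3 Estimating the CQC on the whole covariate space

Let $\mathcal B_k$ be the partition of $\mathcal X$ into cubes of side $2^{-k}$, for $0\le k\le K=\lfloor d^{-1}\log_2n\rfloor$. Let $\mathcal G_k$ contain the functions whose restriction to each $B\in\mathcal B_k$ lies in $\mathcal G_B$. These classes increase with $k$.

Let $D_{b,k}(G)$ be the sum over $B\in\mathcal B_k$ of the discrepancies computed with weights $w_j=\mathbf 1_B(X_j)/n$. Set $\operatorname{pen}_k=(C_0+2)\sqrt{2^{kd}/n}$, with $C_0=C_0(d,\ell)$ from Lemma 10.

**Algorithm 2 (Global estimator).**

1. For $i=0,\dots,I=\lceil\log_2n\rceil$, let $b_i=2^{-i}$. Minimise, to within $1/n$,
$$\operatorname{pen}_k+\max_{k\le l\le K}\big(D_{b_i,l}(G)-\operatorname{pen}_l\big)_+$$
over $k\le K$ and $G\in\mathcal G_k$. Truncate the minimiser to $[0,1]$ and call it $G_i$.
2. Set $\tilde g_0=G_0$. For $i\ge1$, let $\tilde g_i(y|x)$ be the point closest to $G_i(y|x)$ among those within $12b_i$ of $\tilde g_{i-1}(y|x)$.
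3. Return $\hat g=\tilde g_I$.

Step 1 is a penalised minimum distance rule (see Devroye and Lugosi, 2001). Step 2, in the spirit of Lepski (1990), lets coarse fits limit the errors of fine ones. The algorithm does not use $\gamma$, $L$, $\xi$, $\delta$ or the nuisance errors.

### 3.4 Finite sample bound of the global estimator

Let $\varepsilon_\pi,\varepsilon_F\in[0,1]$ satisfy
$$\|\hat\pi-\pi\|_{L^2(P_X)}\le\varepsilon_\pi,\qquad\Big\|\sup_y|\hat F(y|\cdot)-F_0(y|\cdot)|\Big\|_{L^2(P_X)}\le\varepsilon_F. \tag{3}$$

**Theorem 5.** Suppose Assumptions 1 and 2 hold and $\delta\in(0,1)$. For any $P_X$, with probability at least $1-\delta$, the output of Algorithm 2 satisfies, for all $t\in(0,1]$ simultaneously,
$$\mathbb P_*\big(\operatorname{err}(\hat g)>t\big)\le\frac Ct\left\{\sqrt{\frac{t^{-d/\gamma}+\log(1/\delta)}{n}}+\varepsilon_\pi\varepsilon_F\right\}.$$

The nuisance errors enter through their product, so double robustness is retained. In a randomised trial we may take $\hat\pi=\pi$ and $\hat F=0$. The bound then holds however irregularly the CCDFs depend on $x$.

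## 4 Minimax rates

We consider two models, each with its own rate function $\varepsilon(t)$.

**Given nuisance estimates.** The model $\mathcal M_{\rm DR}$ contains all triples $(P,\hat\pi,\hat F)$ satisfying Assumptions 1 and 2 and (3). The estimator sees $\hat\pi$, $\hat F$ and the data. This is the structure-agnostic formulation of Balakrishnan et al. (2023). Here
$$\varepsilon(t)=(nt^{d/\gamma})^{-1/2}+\varepsilon_\pi\varepsilon_F.$$

**Hölder nuisance functions.** Let $\alpha,\beta,\gamma\in(0,1]$ and $M\ge1$. The model $\mathcal M_{\rm H}$ contains all laws for which:

- Assumption 2 holds and $\xi\le\pi\le1-\xi$;
- $\pi$ is $(\alpha,L)$-Hölder and every $F_0(y|\cdot)$ is $(\beta,L)$-Hölder;
- $X$ has a density with values in $[1/M,M]$.

Here
$$\varepsilon(t)=(nt^{d/\gamma})^{-1/2}+(n^2t^{d/\gamma})^{-\lambda},\qquad\lambda=\frac{\alpha+\beta}{2(\alpha+\beta)+d}.$$

**Theorem 6.** In either model there is a constant $t_0>0$ such that, for all $n$ and all $t\in(0,t_0]$,
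$$\inf_{\hat g}\sup_{\mathcal M}\mathbb P\big(\operatorname{err}(\hat g)>t\big)\asymp\min\Big\{1,\frac{\varepsilon(t)}t\Big\}.$$
One estimator attains the upper bound for all $t\in(0,1]$. The lower bound holds even if $X$ is uniform, the response densities are smooth in $y$ and strictly positive, and $1/2\le\partial_yg^*\le2$.

For $\mathcal M_{\rm DR}$ the estimator is Algorithm 2. For $\mathcal M_{\rm H}$ we replace $\psi$ by a score computed from closely matched pairs (Appendix A.5).

**Corollary 7.** Let $n\ge2$, $p\in[1,\infty)$, $p_1=1+d/(2\gamma)$ and $p_2=1+\lambda d/\gamma$. The minimax value of $\{\mathbb E\operatorname{err}(\hat g)^p\}^{1/p}$ is of order
$$n^{-1/(2\max(p,p_1))}+(\varepsilon_\pi\varepsilon_F)^{1/p}\qquad\text{in }\mathcal M_{\rm DR},\text{ for }p\ne p_1,$$
$$n^{-1/(2\max(p,p_1))}+n^{-2\lambda/\max(p,p_2)}\qquad\text{in }\mathcal M_{\rm H},\text{ for }p\notin\{p_1,p_2\}.$$
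At the excluded values the lower bounds still hold, and the upper bounds hold with an extra factor $(\log n)^{1/p}$.

In mean absolute error the rate in $\mathcal M_{\rm DR}$ is $n^{-\gamma/(2\gamma+d)}+\varepsilon_\pi\varepsilon_F$, the usual doubly robust regression rate. In root mean squared error with a known propensity score, the rate is $n^{-\gamma/(2\gamma+d)}$ for $\gamma<d/2$ and stays at $n^{-1/4}$ for all $\gamma>d/2$. In $\mathcal M_{\rm H}$ with $p<p_2$, the rate equals the CATE rate of Kennedy et al. (2024).

## 5 Limitations

Theorem 6 is sharp up to constants, but Corollary 7 leaves a logarithmic gap at the critical values of $p$. The Hölder nuisance model is treated only for exponents at most one, and its estimator uses those exponents.

We assume a bounded response. The first bound in Corollary 4(a), and hence its pointwise consequence, transfers to any real response by an increasing transformation. The other results would then apply on the transformed scale.

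Our results concern statistical accuracy only. We do not give an efficient implementation or numerical experiments, and the constants are not optimised.

## 6 Conclusion

Doubly robust estimation of the CQC needs neither a density lower bound nor smooth CCDFs. Smoothness of the CQC and the product of the nuisance errors determine the worst-case distribution of the error across individuals. Low-density regions give this distribution a polynomial tail, which leaves the mean absolute error at the regression rate and limits the higher moments.

## A Additional theory

### A.1 Preliminary lemmas

**Lemma 8 (Approximation).** Suppose Assumption 2 holds, $B$ has side $r$, and $b\ge C_1Lr^\gamma$. Then $\vartheta_y=\Pi_Bg^*(y|\cdot)$ satisfies $\|\vartheta_y-g^*(y|\cdot)\|_B\le b/2$. For any finite measure $\mu$ on $B$ and any $\epsilon>0$, some $G\in\mathcal G_B$ has
$$\int\sup_y\operatorname{gap}_b(y,G(y|x)|x)\,d\mu(x)\le\epsilon.$$

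*Proof.* By Taylor's theorem, $g^*(y|\cdot)$ is within $C(d,\ell)Lr^\gamma$ of $\mathcal P$ on $B$. By (1), projecting costs at most a factor $1+\Lambda$. This gives the first claim for a suitable $C_1$.

Take knots $y^{(j)}=j/m$ and $\theta_j=\vartheta_{j/m}$. The functions $0,g^*(1/m|\cdot),\dots,g^*(1|\cdot),1$ form a nondecreasing sequence, and $\Pi_B$ fixes constants. Applying (1) to the increments, the sum in (2) is bounded by a telescoping sum equal to $\Lambda$. Round the coefficients so that (2) holds and $\|\theta_j-g^*(j/m|\cdot)\|_B\le b$.

For $y$ in the $j$th interval we then have
$$F_1(\theta_j(x)-b|x)\le F_0(j/m|x)\le F_1(\theta_j(x)+b|x).$$
So the gap is at most $|F_0(j/m|x)-F_0(y|x)|$. For each $x$ this tends to zero uniformly in $y$ as $m\to\infty$. Dominated convergence completes the proof. ∎

**Lemma 9 (Testing).** Let $\mu$ be a finite measure on $B$ and let $\omega:B\to[c_0,1]$, with $c_0>0$. Let $D_b$ be formed from any function $\Psi$ such that
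$$\Big|\Psi(y,\theta,S)-\int_S\omega(x)h^*(y,\theta(x)|x)\,d\mu(x)\Big|\le\Delta\qquad\text{for all }y,\theta,S. \tag{4}$$
Then, for all $G,G'\in\mathcal G_B$,
$$D_b(G)\le R_b(G;\mu)+\Delta,\qquad R_{3b}(G';\mu)\le\frac2{c_0}\big\{D_b(G')+2R_b(G;\mu)+\Delta\big\}.$$

*Proof.* The first claim follows directly from (4).

For the second, fix $y$. Write $\theta=G(y|\cdot)$, $\theta'=G'(y|\cdot)$ and $R=R_b(G;\mu)$. Write $h[f](x)=h^*(y,f(x)|x)$, which is nondecreasing in $f$. Let $S=\{\theta'-b\ge\theta+b\}\in\mathcal S$.

On $S$ we have $h[\theta'-b]_-\le h[\theta+b]_-$. Hence
$$c_0\int_Sh[\theta'-3b]_+\,d\mu\le\int_S\omega\,h[\theta'-b]_+\,d\mu\le\int_S\omega\,h[\theta'-b]\,d\mu+R\le D_b(G')+\Delta+R.$$
Off $S$ we have $\theta'-3b<\theta-b$, so the integral of $h[\theta'-3b]_+$ there is at most $R$. Therefore
$$\int h[\theta'-3b]_+\,d\mu\le\{D_b(G')+2R+\Delta\}/c_0.$$
The same argument with $S=\{\theta'+b\le\theta-b\}$ bounds $\int h[\theta'+3b]_-\,d\mu$. ∎

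**Lemma 10 (The score).** Under Assumption 1, with $\omega=\pi(1-\hat\pi)\in[\xi^2,1]$,
$$\mathbb E[\psi_{y,\theta}(Z)|X=x]=\omega(x)h^*(y,\theta(x)|x)+\{\pi(x)-\hat\pi(x)\}\{F_0(y|x)-\hat F(y|x)\}. \tag{5}$$
Let $\mathcal F$ be the class of all $\mathbf 1_S\psi_{y,\theta}$, and let $\epsilon_j$ be independent random signs. There is $C_0=C_0(d,\ell)$ such that, for any fixed points $z_j$ and weights $w_j$,
$$2\,\mathbb E\sup_{f\in\mathcal F}\Big|\sum_j\epsilon_jw_jf(z_j)\Big|\le C_0\|w\|. \tag{6}$$

*Proof.* Suppressing $x$, the conditional mean is
$$\pi(1-\hat\pi)\{F_1(\theta)-\hat F(y)\}-(1-\pi)\hat\pi\{F_0(y)-\hat F(y)\},$$
which rearranges to (5).

The sets $S$, $\{Y\le\theta(X)\}$ and $\{Y\le y\}$ are nonnegativity sets of finite-dimensional function spaces, so they form VC classes. The functions $\hat F(y|\cdot)$ have nested subgraphs, so they form a VC-subgraph class.

A bounded VC-subgraph class has $L^2$ covering numbers at most $(C/u)^C$ at radius $u\le1$, uniformly over probability measures (van der Vaart and Wellner, 1996, Theorem 2.6.7). Sums and products of bounded classes preserve this property, so it holds for $\mathcal F$ with $C=C(d,\ell)$. Dudley's entropy bound, applied with the measure $\sum_jw_j^2\delta_{z_j}/\|w\|^2$, gives (6). ∎

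Note that $|f|\le1$ on $\mathcal F$. We also use McDiarmid's inequality: a function of independent variables with bounded differences $d_j$ exceeds its mean by $u$ with probability at most $\exp(-2u^2/\sum_jd_j^2)$.

### A.2 Proof of Proposition 2

Fix $x$ and suppress it. Let $Y\sim F_0$, so that $F_0(Y)=F_1(g^*(Y))$ is uniform.

*Overestimation.* Put $z_0=0$ and $z_j=\max\{0,\theta_1-b,\dots,\theta_j-b\}$. Then $0\le z_j-z_{j-1}\le|\theta_j-\theta_{j-1}|$, and
$$\mathbb E\{G(Y)-b-g^*(Y)\}_+=\int_0^{z_m}\mathbb P\{g^*(Y)\le z<G(Y)-b\}\,dz.$$
If $z_{j-1}\le z<z_j$, then $z_j=\theta_j-b$. The event forces $Y\ge y^{(j-1)}$ and $g^*(Y)\le\theta_j-b$, and hence
$$F_0(y^{(j-1)})\le F_0(Y)\le F_1(\theta_j-b).$$
Its probability is thus at most $h^*(y^{(j-1)},\theta_j-b)_+$.

*Underestimation.* Put $z'_{m+1}=1$ and $z'_j=\min\{1,\theta_j+b,\dots,\theta_m+b\}$. Then $0\le z'_{j+1}-z'_j\le|\theta_{j+1}-\theta_j|$, and
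$$\mathbb E\{g^*(Y)-G(Y)-b\}_+=\int_{z_1'}^1\mathbb P\{G(Y)+b<z\le g^*(Y)\}\,dz.$$
If $z'_j<z\le z'_{j+1}$, the event forces $F_1(\theta_j+b)\le F_0(Y)\le F_0(y^{(j)})$. Its probability is at most $h^*(y^{(j)},\theta_j+b)_-$.

Restoring $x$, the inner integral in the proposition is at most
$$\sum_{j=1}^m\Big\{\|\theta_j-\theta_{j-1}\|_B\,h^*(y^{(j-1)},\theta_j(x)-b|x)_++\|\theta_{j+1}-\theta_j\|_B\,h^*(y^{(j)},\theta_j(x)+b|x)_-\Big\}.$$
Each $h^*$ term has $\mu$-integral at most $R_b(G;\mu)$. For the first, let $y\downarrow y^{(j-1)}$ and use continuity of $F_0$. For the second, take $y=y^{(j)}$. Now apply (2). ∎

### A.3 Proofs of Theorem 3 and Corollary 4

*Theorem 3.* Condition on the covariates. By symmetrisation, (6) and McDiarmid's inequality, with probability at least $1-\delta$ the function $\Psi$ is uniformly within $\|w\|\{C_0+\sqrt{2\log(1/\delta)}\}$ of its conditional mean. By (5) and Cauchy–Schwarz, (4) then holds with $\mu=\mu_w$, $c_0=\xi^2$ and $\Delta\le C\varepsilon_w$.

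For any $G\in\mathcal G_B$, Lemma 9 gives $D_b(\hat g_w)\le R_b(G;\mu_w)+\Delta+\|w\|$, and then
$$R_{3b}(\hat g_w;\mu_w)\le2\xi^{-2}\{3R_b(G;\mu_w)+2\Delta+\|w\|\}.$$
Take the infimum over $G$. The last assertion follows from Lemma 8. ∎

*Corollary 4(a).* Here $\operatorname{gap}_0=|h^*|$ and the candidates do not depend on the covariates. So every $G\in\mathcal G_B$ satisfies
$$|R_0(G;\mu_w)-R_0(G;\delta_x)|\le L\sum_jw_j\|X_j-x\|^\beta.$$
Take knots $j/m$ and rational $\theta_j$ close to $g^*(j/m|x)$. Uniform continuity of both CCDFs at $x$ shows that $\inf_GR_0(G;\delta_x)=0$. Theorem 3 now gives $R_0(\hat g_w;\delta_x)\le\varepsilon'$, which is the first claim.

The second claim is Proposition 2 with $\mu=\delta_x$. The third follows from $|h^*(y,z|x)|\ge\eta\min\{s,|z-g^*(y|x)|\}$.

*Corollary 4(b).* Let $\theta=\hat g_w(y|\cdot)-\vartheta_y\in\mathcal P$. Wherever $|\theta|\ge|\theta(x)|/2$ in $B$, the error of $\hat g_w(y|\cdot)$ is at least $|\theta(x)|/2-b$. There, $\operatorname{gap}_{3b}\ge\eta\min\{s,|\theta(x)|/2-4b\}$. Theorem 3 yields
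$$c_1\eta\min\{s,|\theta(x)|/2-4b\}\le C\varepsilon_w<c_1\eta s.$$
Thus $|\theta(x)|\le8b+2C\varepsilon_w/(c_1\eta)$, and Lemma 8 finishes the proof. ∎

### A.4 Proof of Theorem 5

**Step 1: one event for all levels.** For $B\in\mathcal B_l$, let $\Delta_B$ be the smallest $\Delta$ in (4), with weights $\mathbf 1_B(X_j)/n$, $\mu=P_X|_B$ and $\omega=\pi(1-\hat\pi)$. Let $P_n$ be the empirical measure. By (5), (3) and Cauchy–Schwarz,
$$\sum_{B\in\mathcal B_l}\Delta_B\le V_l+\varepsilon_\pi\varepsilon_F,\qquad V_l=\sum_{B\in\mathcal B_l}\sup_{f\in\mathcal F}|(P_n-P)(\mathbf 1_Bf)|.$$
Symmetrisation, (6) and Jensen's inequality give
$$\mathbb EV_l\le C_0\sum_B\sqrt{P_X(B)/n}\le C_0\sqrt{2^{ld}/n}.$$
Changing one observation changes $V_l$ by at most $2/n$. Apply McDiarmid's inequality with failure probability $\delta2^{-l-1}$ at level $l$, and note that $2l\log2\le4\cdot2^{ld}$. With probability at least $1-\delta$, for all $l\le K$,
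$$\sum_{B\in\mathcal B_l}\Delta_B\le\operatorname{pen}_l+\varepsilon_\delta,\qquad\varepsilon_\delta=\sqrt{2\log(2/\delta)/n}+\varepsilon_\pi\varepsilon_F. \tag{7}$$
We work on this event.

**Step 2: a single slack.** Let $e(t)$ be the expression in braces in Theorem 5. We claim that, for every $i\le I$,
$$\mathbb E_*\{\operatorname{err}(G_i)-3b_i\}_+\le Ce(b_i). \tag{8}$$

Write $b=b_i$, and let $k^*$ be the least $k\ge0$ with $C_1L2^{-k\gamma}\le b$. Then $2^{k^*d}\le Cb^{-d/\gamma}$. If $k^*>K$, then $2^{k^*d}>n$, so $e(b)\ge c$ and (8) is trivial.

Otherwise, applying Lemma 8 on each cube gives $G\in\mathcal G_{k^*}$ with
$$\sum_{B\in\mathcal B_l}R_b(G;P_X|_B)\le1/n\qquad\text{for all }l\ge k^*.$$
By Lemma 9 and (7), $D_{b,l}(G)\le\operatorname{pen}_l+\varepsilon_\delta+1/n$ for $k^*\le l\le K$. The selected pair $(\hat k,\hat G)$ therefore has criterion at most
$$\bar\varepsilon=\operatorname{pen}_{k^*}+\varepsilon_\delta+2/n\le Ce(b).$$

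Let $l=\max(\hat k,k^*)$. Then $\operatorname{pen}_l\le\bar\varepsilon$, so $D_{b,l}(\hat G)\le2\bar\varepsilon$ and $\sum_{B\in\mathcal B_l}\Delta_B\le2\bar\varepsilon$. Both $G$ and $\hat G$ belong to $\mathcal G_l$. Summing Lemma 9 over $\mathcal B_l$ gives
$$\sum_{B\in\mathcal B_l}R_{3b}(\hat G;P_X|_B)\le C\bar\varepsilon.$$
Summing Proposition 2 over the same cubes proves (8), since truncation cannot increase the error.

**Step 3: combining slacks.** Consider a point $(y,x)$ at which $|G_j-g^*|\le4b_j$ for all $j\le i$. There $|G_j-G_{j-1}|\le12b_j$ for $1\le j\le i$, so $\tilde g_i=G_i$ by induction. Later steps move the estimate by at most $12\sum_{j>i}b_j\le12b_i$. Thus $|\hat g-g^*|\le16b_i$ at that point.

The function $e$ is nonincreasing. Markov's inequality and (8) therefore give
$$\mathbb P_*\{\operatorname{err}(\hat g)>16b_i\}\le\sum_{j\le i}\frac{Ce(b_j)}{b_j}\le\frac{2Ce(b_i)}{b_i}.$$
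Given $t$, choose $i$ with $t/32<b_i\le t/16$. If $i\le I$, the theorem follows. If $i>I$, then $t<32/n$, so $e(t)/t\ge1/32$ and the claim is trivial. ∎

### A.5 Proof of the upper bounds in Theorem 6

Algorithm 2 does not depend on $\delta$. Integrating Theorem 5 over $\delta$ therefore proves the upper bound for $\mathcal M_{\rm DR}$. Integrating (8) in the same way gives
$$\mathbb E\{\operatorname{err}(G_i)-3b_i\}_+\le C\varepsilon(b_i). \tag{9}$$

For $\mathcal M_{\rm H}$ it suffices to construct estimates $G_i$ satisfying (9), because Step 3 above then applies in expectation. We pair observations within small cubes, as in Robins et al. (2008).

**The estimator.** Take $\ell=0$, $b=b_i$ and $r=2^{-k^*}\asymp b^{1/\gamma}$. If $nr^d<1$, then $G_i=0$ satisfies (9). Otherwise define
$$\rho_0=(n^2r^d)^{-1/(2\alpha+2\beta+d)},\qquad\text{so that}\qquad\rho_0^{\alpha+\beta}=(n^2r^d\rho_0^d)^{-1/2}=(n^2r^d)^{-\lambda}. \tag{10}$$
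Let $\rho$ be the largest power of $1/2$ not exceeding $\min(n^{-1/d},\rho_0)$. Then $\rho\le r$. Divide each $B\in\mathcal B_{k^*}$ into cubes $B'$ of side $\rho$.

Draw $N\sim\text{Poisson}(n/2)$ and use the first $N$ observations, returning $0$ if $N>n$. That event has probability at most $2/n$. We may thus analyse an untruncated Poisson sample, for which the data in different small cubes are independent.

Let $W=A\mathbf 1\{Y\le\theta\}+(1-A)\mathbf 1\{Y\le y\}$. If $B'$ contains at least two observations, let $j,j'$ be the first two and put $\psi_{B'}=(A_j-A_{j'})(W_j-W_{j'})$. Otherwise put $\psi_{B'}=0$. Since $\mathcal S=\{\emptyset,\mathbb R^d\}$, we define
$$\Psi(y,\theta,\mathbb R^d)=\frac1{Mn^2\rho^d}\sum_{B'\subseteq B}\psi_{B'},\qquad\Psi(y,\theta,\emptyset)=0.$$
On each $B$, minimise the resulting $D_b$ over $\mathcal G_B$ to within $r^d/n$. Truncate to $[0,1]$ to obtain $G_i$.

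**The mean.** Let $q_{B'}$ be the probability that $B'$ contains a pair. Its Poisson count has mean $v=nP_X(B')/2\le M/2$, so $\exp(-M/2)\,v^2/2\le q_{B'}\le v^2/2$. Hence
$$c\le\frac{2q_{B'}}{Mn^2\rho^dP_X(B')}\le1.$$
Given that there is a pair, its members are independent draws from $P(\cdot|X\in B')$. Also $\mathbb E[W|X,A]=F_0(y|X)+Ah^*(y,\theta|X)$. With subscripts denoting conditioning on $X\in B'$,
$$\mathbb E\psi_{B'}=2q_{B'}\Big[(1-\mathbb E_{B'}\pi)\,\mathbb E_{B'}\{\pi(X)h^*(y,\theta|X)\}+\operatorname{Cov}_{B'}\{\pi(X),F_0(y|X)\}\Big].$$
The covariance is at most $C\rho^{\alpha+\beta}$ in absolute value. So $\mathbb E\Psi(y,\theta,\mathbb R^d)$ is within $C\rho^{\alpha+\beta}P_X(B)$ of $\int_B\omega h^*\,dP_X$, for a function $\omega\in[c,1]$ that does not depend on $(y,\theta)$.

**The fluctuation.** The pair scores have polynomial covering numbers, as in Lemma 10. Symmetrising over the independent small cubes gives
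$$\mathbb E\sup_{y,\theta}|\Psi-\mathbb E\Psi|\le\frac C{n^2\rho^d}\Big(\sum_{B'\subseteq B}q_{B'}\Big)^{1/2}\le\frac{Cr^{d/2}}{n\rho^{d/2}}.$$
Thus (4) holds on each $B$ with $\mu=P_X|_B$. Summing over the $r^{-d}$ cubes and using (10),
$$\mathbb E\sum_B\Delta_B\le C\{\rho^{\alpha+\beta}+(n^2r^d\rho^d)^{-1/2}\}\le C\{(nr^d)^{-1/2}+(n^2r^d)^{-\lambda}\}.$$
Lemmas 8 and 9 and Proposition 2, summed over $B$, now give (9). ∎

### A.6 Proof of the lower bounds in Theorem 6

We combine a low-density valley with mixtures in which confounding imitates a treatment effect. Such mixtures come from Robins et al. (2009) and Kennedy et al. (2024), and were combined with Assouad's method by Bonvini et al. (2023). The use of connected components follows Shen et al. (2020).

**Step 1: the comparators.** Let $t\le t_0\le1/100$. Partition $\mathcal X$ into cubes $B$ of side $r=1/\lfloor(C_2t)^{-1/\gamma}\rfloor$, where $C_2$ is large and $t_0\le1/C_2$. Then $r^\gamma\ge C_2t$ and $r\asymp t^{1/\gamma}$.

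On each cube let $\kappa$ be a rescaled copy of a fixed smooth bump. The bump takes values in $[0,1]$, vanishes near the boundary, and equals one on the central cube of half the side.

For $J\in(0,t]$, to be chosen below, put $\nu=J/(100t)$. Then $J\le\nu\le1/100$. Define
$$\chi(u)=u(1-u),\qquad T_z(u)=u+z\chi(u).$$
For $0\le z\le1/100$, $T_z$ is an increasing diffeomorphism of $[0,1]$. Let $Q$ be the increasing bijection of $[0,1]$ with
$$Q'(u)\propto\frac{\nu}{\nu^2+(u-1/2)^2}.$$
The normalising integral lies in $[3,4]$. Hence $|Q^{(j)}|\le C(j)\nu^{-j}$ and $|(\log Q')'|\le1/\nu$. Also $Q'\ge1/(8\nu)$ when $|u-1/2|\le\nu$.

For a vector $\sigma=(\sigma_B)$ of zeros and ones, set
$$g_\sigma(\cdot|x)=Q\circ T^{-1}_{J\sigma_B\kappa(x)^2}\circ Q^{-1},\qquad x\in B.$$

*Smoothness.* The $j$th derivative of $z\mapsto T_{\nu z}^{-1}(u)$ is $O(\nu^j)$. By the chain rule, each derivative of $z\mapsto Q(T^{-1}_{\nu z}(u))$ is bounded on $[0,1]$, uniformly in $u$ and $\nu$. We evaluate this map at $z=100t\sigma_B\kappa(x)^2$. So the $x$-derivatives of $g_\sigma(y|x)-y$ of order $j\ge0$ are $O(tr^{-j})$. The $\gamma$-Hölder constant is therefore $O(tr^{-\gamma})$, which is at most $L$ for $C_2$ large.

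The inner map moves $u$ by at most $J/4\le\nu/4$, and $|T_z'-1|\le1/100$. The bound on $(\log Q')'$ then gives $1/2\le\partial_yg_\sigma\le2$.

*Separation.* Suppose $\kappa(x)=1$ and $u\in[1/2,1/2+\nu]$. Then $u'=T_J^{-1}(u)$ is within $\nu$ of $1/2$, and $u-u'=J\chi(u')\ge3J/16$. Changing $\sigma_B$ thus changes $g_\sigma(Q(u)|x)$ by at least
$$\frac{3J}{128\nu}>2t. \tag{11}$$

**Step 2: the laws.** Take a Lipschitz function $\phi$, supported in $[-1,1]^d$, with $\sum_{z\in\mathbb Z^d}\phi(\cdot-z)^2=1$. For $\rho>0$ let
$$\zeta(x)=\sum_z\epsilon_z\phi(x/\rho-z),$$
with independent random signs $\epsilon_z$. This field is bounded and $O(1/\rho)$-Lipschitz, with mean zero and variance one at every point. Each cube $B$ receives its own two independent copies $\zeta,\tilde\zeta$.

Let $X$ be uniform and $Y=Q(U)$. On $B$, specify the propensity score and the CCDFs $H_a$ of $U$ by
$$\sigma_B=0:\quad\pi=\tfrac12+a_1\kappa\zeta,\quad H_0(u)=H_1(u)=u+(2a_1a_2\kappa^2+a_2\kappa\zeta)\chi(u),$$
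$$\sigma_B=1:\quad\pi=\tfrac12+a_1\kappa\tilde\zeta,\quad H_0(u)=u+a_2\kappa\zeta\chi(u),\quad H_1=H_0\circ T_{J\kappa^2}.$$
Here $a_1,a_2\ge0$ are below a small constant. For every value of the fields, the CQC is $g_\sigma$. We use two cases: (I) $a_1=a_2=0$, and (II) $J=4a_1a_2$.

Given $X$ and the fields, the densities of $(A,U)$ relative to the uniform law on $\{0,1\}\times[0,1]$ are, for $\sigma_B=0$ and $\sigma_B=1$,
$$f_0=\{1+2(2A-1)a_1\kappa\zeta\}\{1+(2a_1a_2\kappa^2+a_2\kappa\zeta)\chi'(U)\},$$
$$f_1=\{1+2(2A-1)a_1\kappa\tilde\zeta\}\{1+a_2\kappa\zeta\chi'(T_{AJ\kappa^2}(U))\}\{1+AJ\kappa^2\chi'(U)\}.$$
Both lie in $[1/2,2]$, as does $H_0'$.

**Step 3: the Hellinger distance.** Average the law of the sample over the fields. Let $\mathsf H^2$ be the squared Hellinger distance between the averages for two vectors $\sigma$ that differ only at $B$. In case (I), subadditivity gives
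$$\mathsf H^2\le nr^dJ^2. \tag{12}$$

In case (II), condition on the covariates. The data outside $B$ are independent of those inside and have the same law under both hypotheses. Join two sample points in $B$ if their sup-distance is at most $2\rho$. Different connected components involve disjoint sets of signs, so they are independent.

A component with one point contributes nothing, because $f_0$ and $f_1$ both average to $1+AJ\kappa^2\chi'(U)$.

For a component with $k\ge2$ points, regard the difference of the two averaged product densities as a function of $(a_1,a_2)$, with $J=4a_1a_2$. It vanishes when $a_1=0$, since then $f_0=f_1$. It also vanishes when $a_2=0$, since $\zeta$ and $\tilde\zeta$ have the same law. Its mixed second derivative is at most $Ck^22^k$ in absolute value. The difference is therefore at most $Ck^22^ka_1a_2$. As both densities are at least $2^{-k}$, the component contributes at most $C^kJ^2$ to the squared Hellinger distance.

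Counting spanning trees, the expected number of components of size $k$ is at most
$$\binom nkk^{k-2}r^d(4\rho)^{d(k-1)}\le(3n)^kr^d(4\rho)^{d(k-1)}.$$
Summing over $k\ge2$, there is a constant $c_2\in(0,1]$ such that
$$\mathsf H^2\le CJ^2n^2r^d\rho^d\qquad\text{whenever }n\rho^d\le c_2. \tag{13}$$

**Step 4: reduction to testing.** Suppose $\mathsf H^2$ is small enough that the total variation distance is at most $1/2$. At each $(x,u)$ covered by (11), no estimate is within $t$ of both possible values. Its two error probabilities therefore sum to at least $1/2$.

These points have Lebesgue measure at least $2^{-d}\nu$. Under every law above, $(X,Q^{-1}(Y_0))$ has density at least $1/2$. Averaging over uniformly distributed $\sigma$ and over the fields gives
$$\sup\mathbb P\{\operatorname{err}(\hat g)>t\}\ge2^{-d-3}\nu=cJ/t. \tag{14}$$

**Step 5: the parameters.** It is enough to obtain each summand of $\varepsilon(t)$ separately. Below, $c$ is a sufficiently small constant. In $\mathcal M_{\rm DR}$ we supply $\hat\pi=1/2$ and $\hat F=Q^{-1}$ under all hypotheses.

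*The first summand, in both models.* Use case (I) with $J=c\min\{t,(nr^d)^{-1/2}\}$. Then $\pi=\hat\pi$ and $F_0=\hat F$ are constant in $x$. Apply (12) and (14).

*The second summand in $\mathcal M_{\rm DR}$.* We may assume $\varepsilon_\pi\varepsilon_F>0$. Use case (II) with $a_2=c\varepsilon_F$ and $a_1=c\min\{\varepsilon_\pi,t/\varepsilon_F\}$. Then $|\pi-\hat\pi|\le Ca_1$ and $|F_0-\hat F|\le Ca_2$, so (3) holds. Also $J=4c^2\min\{\varepsilon_\pi\varepsilon_F,t\}$. Take $\rho$ small enough in (13), and apply (14).

*The second summand in $\mathcal M_{\rm H}$.* Define $\rho_0$ by (10). If $nr^d\le1$, the first summand already gives a constant lower bound. If $n\rho_0^d\ge1$, the first summand dominates the second up to a constant.

Otherwise use case (II) with
$$\rho=c_2^{1/d}\rho_0\le r,\qquad a_2=c\rho^\beta,\qquad a_1=c\min\{\rho^\alpha,t\rho^{-\beta}\}.$$
The functions $\kappa\zeta$, $\kappa\tilde\zeta$ and $\kappa^2$ are bounded, are $O(1/\rho)$-Lipschitz, and vanish near the cube boundaries. So $\pi$ and $F_0(y|\cdot)$ satisfy the required Hölder conditions. Finally $J=4c^2\min\{\rho^{\alpha+\beta},t\}$, and (10) and (13) give $\mathsf H^2\le Cc^4$. Apply (14). ∎

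### A.7 Proof of Corollary 7

Each summand of $\varepsilon(t)/t$ has the form $(u/t)^q$ with $u\le1$, where $(u,q)$ is one of
$$(n^{-1/(2p_1)},\,p_1),\qquad(\varepsilon_\pi\varepsilon_F,\,1),\qquad(n^{-2\lambda/p_2},\,p_2).$$
A summand with $u=0$ can be dropped.

The integral $\int_0^1pt^{p-1}\min\{1,(u/t)^q\}\,dt$ is at most $Cu^{\min(p,q)}$ if $p\ne q$, and at most $Cu^p\{1+\log(1/u)\}$ if $p=q$. This proves all the upper bounds except for $p=1$ in $\mathcal M_{\rm DR}$. In that case use the estimator $G_i$ with $b_i\asymp n^{-1/(2p_1)}$. By (9), $\mathbb E\operatorname{err}(G_i)\le C(b_i+\varepsilon_\pi\varepsilon_F)$.

For the lower bounds, use $\mathbb E\operatorname{err}(\hat g)^p\ge t^p\,\mathbb P\{\operatorname{err}(\hat g)>t\}$. Theorem 6 at $t=t_0$ gives $cu^q$, and at $t=t_0u$ it gives $cu^p$. ∎

### A.8 Proof of Proposition 1

Let $r=n^{-1/(2\beta+d)}$ and $\tau=cr^\beta$, with $c$ small. Let $\kappa:\mathbb R^d\to[0,1]$ be smooth and supported in the unit ball, with $\kappa(0)=1$. Put
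$$q(x')=\tau\kappa\{(x'-x)/r\}+c/n\le1/2.$$
Let $W$ be a smooth CDF on $[0,1]$ that equals $1/2$ on $[1/4,3/4]$. Define, for $v\in[0,1]$,
$$H(v|x')=\{1-q(x')\}W(v)+q(x')v,\qquad\tilde H(v|x')=H(v|x')+\tfrac14q(x')W(v)\{1-W(v)\}.$$
Both are CDFs with density at least $q(x')>0$. Their densities differ by at most $qW'/4$, and $H'\ge W'/2$, so $\chi^2(\tilde H,H)\le q^2$.

The map $\Gamma=\tilde H^{-1}\circ H$ is jointly smooth on the compact set $[0,1]\times\mathcal X$. For $v\in[5/16,3/4]$, direct substitution gives $\Gamma(v|x')=v-1/16$. Write $[v]$ for the point of $[3/8,5/8]$ nearest to $v$. By monotonicity,
$$[\Gamma(v|x')]=[v-1/16]\qquad\text{for all }v\in[0,1],\ x'\in\mathcal X. \tag{15}$$

For $0<\epsilon\le\tau$, let
$$Q(v)=\tfrac12+\tau([v]-\tfrac12)+\epsilon(v-\tfrac12).$$
This map is strictly increasing with slope at most $2\tau$. Let $E=Q([0,1])$.

Take $X$ uniform and $\pi\equiv1/2$. With probability $1/2$ draw $Y$ uniformly from $[0,1]\setminus E$, and otherwise set $Y=Q(V)$. Under $P_0$, $V$ has CCDF $H$ in both arms. Under $P_1$, the treated arm uses $\tilde H$ instead.

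We check the conditions of the proposition.

- The CCDFs are affine in $q(x')$ with bounded coefficients. So $h^*(y_0,y_1|\cdot)$ is $(\beta,L)$-Hölder for $c$ small.
- At $x$, the treated density is at least $1/2$ off $E$, and at least $q(x)/(4\tau)\ge1/4$ on $E$.
- Under $P_0$ the CQC is the identity. Under $P_1$ it is the identity off $E$ and $Q\circ\Gamma\circ Q^{-1}$ on $E$. By (15) it depends on $x'$ only through the term $\epsilon\Gamma$. Since $\Gamma$ is smooth and does not involve $\epsilon$, the CQC is $(\gamma,L)$-Hölder once $\epsilon$ is small enough.

The two values of $g^*(1/2|x)$ differ by $Q(1/2)-Q(7/16)\ge\tau/16$, while
$$\mathrm{KL}(P_1^n,P_0^n)\le n\int q^2\le Cc^2(nr^{2\beta+d}+1/n)\le Cc^2.$$
For $c$ small, Pinsker's inequality bounds the total variation distance by $1/2$. Every estimator thus has error at least $\tau/32$ with probability at least $1/4$ under one of the two laws. ∎
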